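# A Phase Transition in Sensitivity Analysis for Variational Inequalities with Randomly Oriented Critical Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

The first-order response of a perturbed variational inequality is governed by a linear variational inequality over the critical cone. We study this linear problem when the cone is rotated uniformly at random and the perturbation direction and the $n\times n$ Jacobian $A$ are fixed. Apart from a mild nonsingularity assumption, $A$ is arbitrary. For every polyhedral cone, the expected number of solutions is exactly one.

Let $\delta$ be the statistical dimension of the cone, and let $T=A(A+aI)^{-1}$. Suppose that for some $a>0$ the matrix $T$ has bounded norm, $\operatorname{tr}T=\delta$, and $\|T\|_F^2<\delta$ with a margin proportional to $n$. Then, with probability exponentially close to one, there is exactly one solution, and we give an explicit approximation to any fixed linear functional of it. Suppose instead that the last two conditions cannot be met even approximately, allowing a low-rank correction, and that the cone is not close to a subspace. Then, with probability exponentially close to one, there is no solution. For nonpolyhedral cones both results hold for almost every constant term of the linear problem. For bounded sequences of normal Jacobians they give a criterion in terms of the limiting spectrum.

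**Key Words.** Sensitivity analysis, Variational inequalities, Second order conditions, Statistical dimension, Phase transition.

## 1. Introduction

We consider the perturbed variational inequality

$$\mathrm{VI}(\varepsilon):\quad\text{find }x\in\Omega\text{ such that }F(x,\varepsilon)^\top(x'-x)\ge0\text{ for all }x'\in\Omega,$$

near a solution $x^*$ of $\mathrm{VI}(\varepsilon^*)$. When $\Omega\subseteq\mathbb R^n$ is polyhedral, the first-order effect of moving the parameter in a direction $\varepsilon_0$ is described by the linear problem

$$\mathrm{LVI}(K):\quad\text{find }x\in K\text{ such that }(Ax+q)^\top(x'-x)\ge0\text{ for all }x'\in K.$$

Here $A=\nabla_xF(x^*,\varepsilon^*)$ and $q=\nabla_\varepsilon F(x^*,\varepsilon^*)\varepsilon_0$. The critical cone $K$ consists of the feasible directions at $x^*$ that are orthogonal to $F(x^*,\varepsilon^*)$.

Qiu and Magnanti [1987] distinguished two second order conditions. The *weak* condition asks that $A$ be positive definite on $K$. It gives existence and a Lipschitz estimate for the perturbed solutions, but it allows several first-order responses. The *strong* condition asks that $A$ be positive definite on the span of $K$, and it gives directional differentiability. Robinson [1992] characterized unique solvability for all $q$ by a determinant condition on every face of $K$. These are worst-case results. They do not tell us whether an equilibrium that violates the strong condition will usually have one response to a given perturbation, several, or none.

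Average-case results are known in special settings. In the sign-invariant models for the orthant used by Todd [1986] and others, each complementary basis is feasible with probability $2^{-n}$. For convex programs, Amelunxen and Bürgisser [2015] expressed probabilities through conic intrinsic volumes, and Amelunxen, Lotz, McCoy and Tropp [2014] located phase transitions at the statistical dimension. Nonmonotone problems have been studied mainly for the orthant with Gaussian $A$, as models in ecology. Bunin [2017] predicted a uniqueness threshold, and Ros et al. [2023] counted equilibria by the replica method. Gueddari, Hachem and Najim [2024] proved the predicted statistics of the solution in the range where $A$ is positive definite.

In this paper $A$ and $q$ are deterministic, and $K$ is a closed convex cone placed in general position by a uniform rotation. We show that solvability is governed by the conditions

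$$a>0,\qquad T=A(A+aI)^{-1},\qquad\|T\|_F^2<\operatorname{tr}T=\delta(K),\tag{1.1}$$

where $\delta(K)$ is the statistical dimension. Under a nonsingularity assumption on $A$, we prove the following for polyhedral cones and every $q\ne0$.

1. The expected number of solutions is one. Consequently, multiple responses are never more likely than failure of the weak condition (Theorem 2.1 and Corollary 2.1).
2. If (1.1) holds with a margin proportional to $n$ and with $\|T\|$ bounded, then there is exactly one solution, except with exponentially small probability. Its component along any fixed direction is close to that of $-(A+aI)^{-1}q$ (Theorem 3.1).
3. If (1.1) has no approximate solution, even after a low-rank correction, and $K$ is not close to a subspace, then there is no solution, except with exponentially small probability (Theorem 3.2).

The last two results extend to all closed convex cones, such as the semidefinite cone, for almost every $q$. They concern one perturbation direction at a time. They do not cover cones aligned with the data, the boundary case of (1.1), or solutions of (1.1) with unbounded $\|T\|$.

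Several ideas in the proofs come from elsewhere. Choosing a parameter that makes two matrices trace-free is the device behind the message passing methods of Ma and Ping [2017] and Rangan, Schniter and Fletcher [2019]. For strongly convergent sequences of matrices, the invertibility in Lemma 3.2 could be obtained from Haagerup and Larsen [2000] and Collins and Male [2014]. We prove a uniform version by a first moment argument in the spirit of Edelman, Kostlan and Shub [1994]. For positive semidefinite matrices, it is known that restriction to a random subspace acts like adding $aI$; see LeJeune et al. [2024]. The proof of Theorem 3.2 compares a planted and a uniform model, as in Achlioptas and Coja-Oghlan [2008].

Section 2 proves the counting identity and relates the linear problem to $\mathrm{VI}(\varepsilon)$. Section 3 establishes the two sides of the transition. Section 4 treats normal Jacobians and optimization problems, and gives examples.

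## 2. Critical cones in general position

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and put $\tau(H)=\operatorname{tr}H/n$. The polar of a closed convex cone $K$ is $K^\circ$, and $\Pi_K$ is the projection onto $K$. Every $y$ is the orthogonal sum of $\Pi_Ky$ and $\Pi_{K^\circ}y$. For a subspace $L$, we let $P_L$ be the orthogonal projector and $P_L^\perp=I-P_L$. Throughout, $g$ is a standard Gaussian vector, $Q$ is a uniformly distributed orthogonal matrix, and $N$ is the number of solutions of $\mathrm{LVI}(QK)$.

**Definition 2.1.** The *statistical dimension* of $K$ is $\delta(K)=\mathbb E|\Pi_Kg|^2$. The *mean projection* of $K$ is $v(K)=\mathbb E\,\Pi_Kg$. If $K$ is polyhedral, $V$ denotes the dimension of the face whose relative interior contains $\Pi_Kg$.

For the orthant, $\delta=n/2$ and $|v|^2=n/(2\pi)$. The quantity $|v|^2$ also appears in the variance bounds of [9]. It measures the distance from $K$ to the subspaces.

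**Lemma 2.1.** $|v(K)|^2\le\min_L\mathbb E|\Pi_Kg-P_Lg|^2\le4|v(K)|^2$, where $L$ ranges over all subspaces.

**Proof.** The first inequality is Jensen's. For the second, write $\Pi_Kg=v+Bg+R(g)$, where $R$ collects the Hermite terms of degree at least two, and put $\rho=\mathbb E|R(g)|^2$. The derivative $D\Pi_K$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. Integration by parts gives $B=\mathbb E\,D\Pi_K(g)$ and $\operatorname{tr}B=\mathbb E\,g^\top\Pi_Kg=\delta$. Therefore

$$\operatorname{tr}B^2+2\rho\le\mathbb E\|D\Pi_K(g)\|_F^2\le\delta=|v|^2+\operatorname{tr}B^2+\rho .$$

Thus $\rho\le|v|^2$ and $\operatorname{tr}(B-B^2)\le2|v|^2$. Let $L$ be spanned by the eigenvectors of $B$ with eigenvalues above $1/2$. Then $\|B-P_L\|_F^2\le\operatorname{tr}(B-B^2)$, and so $\mathbb E|\Pi_Kg-P_Lg|^2=|v|^2+\|B-P_L\|_F^2+\rho\le4|v|^2$. ∎

We use three known facts.

**(F1)** A 1-Lipschitz function of $g/\sqrt n$, of a uniform unit vector in $\mathbb R^n$, or of a uniform element of $SO(n)$ with the Frobenius metric, differs from its mean by more than $s$ with probability at most $Ce^{-cs^2n}$. The constants are absolute [12, 15].

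**(F2)** For a polyhedral cone, $\mathbb P(|V-\delta|>sn)\le Ce^{-cs^2n}$, with absolute constants [3, Theorem 6.1].

**(F3)** Let $B$ and $D$ be real matrices of trace zero and norm at most $M$, and let $Z=BQDQ^\top$. For each fixed $j\ge1$, as $n\to\infty$,

$$\mathbb E\,\tau(Z^j)\to0,\qquad\mathbb E\|Z^j\|_F^2/n-\big(\tau(B^\top B)\,\tau(D^\top D)\big)^j\to0 .$$

This is asymptotic freeness under orthogonal conjugation [6, Section 5], applied to alternating centered words. The convergence is uniform in $B$ and $D$, because every bounded sequence has a subsequence whose joint moments converge.

The following assumption is in force throughout the paper.

**Assumption 2.1.** The vector $q$ is nonzero. For each $k=1,\dots,n$, the map $P_LA:L\to L$ is nonsingular for at least one subspace $L$ of dimension $k$.

The condition on $A$ holds, for example, if $A$ is symmetric and nonsingular, or if $A$ has a nonzero principal minor of each order. By analyticity, $P_LA:L\to L$ is then nonsingular for almost every $L$. Let $x_L$ be the unique point with

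$$x_L\in L,\qquad\nu_L:=-(Ax_L+q)\in L^\perp .$$

Almost surely, $x_L\ne0$ if $\dim L>0$, and $\nu_L\ne0$ if $\dim L<n$.

**Definition 2.2.** Let $K$ be polyhedral. The *planted rotation* $Q^*$ is generated as follows. Draw $g$, and let $\mathcal F$ be the face whose relative interior contains $\Pi_Kg$. Draw a uniform subspace $L$ of dimension $V=\dim\mathcal F$. Then draw $Q^*$ uniformly from the orthogonal matrices that map $\operatorname{span}\mathcal F$ to $L$, the ray through $\Pi_Kg$ to the ray through $x_L$, and the ray through $\Pi_{K^\circ}g$ to the ray through $\nu_L$. If $V=0$ or $V=n$, one of the ray conditions is void.

**Definition 2.3.** For polyhedral $K$, a rotation $Q$ is *regular* if two conditions hold. First, $P_LA:L\to L$ is nonsingular whenever $L$ is the span of a face of $QK$. Second, at every solution $x$ of $\mathrm{LVI}(QK)$, the vector $-(Ax+q)$ lies in the relative interior of the normal cone.

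If $Q$ is regular, the homogeneous problem, with $q$ replaced by $0$, has only the zero solution.

**Theorem 2.1.** Let $K$ be polyhedral. Almost every $Q$ is regular, and for every measurable $f\ge0$,

$$\mathbb E\sum_{x\text{ solves }\mathrm{LVI}(QK)}f(Q,x)=\mathbb E\,f(Q^*,x_L).\tag{2.1}$$

In particular, $\mathbb E N=1$.

**Proof.** Fix a face $\mathcal F$. Its normal cone $N_{\mathcal F}$ has full dimension in $\mathcal F^\perp$. The subspace $L=Q\operatorname{span}\mathcal F$ is uniform. Almost surely, the only possible solution in $Q\operatorname{ri}\mathcal F$ is $x_L$, and it is such a solution exactly when

$$Q^\top x_L\in\operatorname{ri}\mathcal F,\qquad Q^\top\nu_L\in N_{\mathcal F}.\tag{2.2}$$

Given $L$, the matrix $Q$ consists of independent uniform isometries $\operatorname{span}\mathcal F\to L$ and $\mathcal F^\perp\to L^\perp$. Hence the directions of $Q^\top x_L$ and $Q^\top\nu_L$ are independent and uniform in $\operatorname{span}\mathcal F$ and $\mathcal F^\perp$. Given these directions as well, $Q$ is uniform among the matrices compatible with them.

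The directions of the components of $g$ in these two subspaces have the same joint law. Those components lie in $\operatorname{ri}\mathcal F$ and $N_{\mathcal F}$ exactly when $\Pi_Kg\in\operatorname{ri}\mathcal F$, and they are then $\Pi_Kg$ and $\Pi_{K^\circ}g$. So $\mathcal F$ contributes the same amount to both sides of (2.1). Summing over the faces proves the identity. Regularity follows because the relative boundary of $N_{\mathcal F}$ is a null set in $\mathcal F^\perp$. ∎

**Corollary 2.1.** For every polyhedral cone $K$,

$$\mathbb P(N\ge2)\le\mathbb P(N=0)\le\mathbb P(A\text{ is not positive definite on }QK).$$

**Proof.** Since $\mathbb EN=1$, we have $\mathbb E\max(N-1,0)=\mathbb P(N=0)$. If $A$ is positive definite on $QK$, the problem is coercive and has a solution. ∎

The next result is a standard linearization argument. It shows that $N$ counts the actual responses of an equilibrium.

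**Proposition 2.1.** Let $\Omega$ be polyhedral and $F$ continuously differentiable. Suppose that the first-order data at $(x^*,\varepsilon^*)$ are $A$ and $q$, and that the critical cone is $QK$ with $Q$ regular. Then $x^*$ has a neighborhood in which $\mathrm{VI}(\varepsilon^*+t\varepsilon_0)$ has exactly $N$ solutions for all small $t>0$. They have the form $x^*+tx+o(t)$, where $x$ runs through the solutions of $\mathrm{LVI}(QK)$.

**Proof.** Put $G(d,t)=F(x^*+d,\varepsilon^*+t\varepsilon_0)-F(x^*,\varepsilon^*)=Ad+tq+o(|d|+t)$. By the reduction lemma for polyhedra [7, Lemma 2E.4], for small $(d,t)$ the point $x^*+d$ is a solution exactly when $-G(d,t)$ is normal to $QK$ at $d$.

Such solutions satisfy $|d|=O(t)$. Otherwise a limit of $d/|d|$ would solve the homogeneous problem. Every limit of $d/t$ solves $\mathrm{LVI}(QK)$.

Now let $x$ solve $\mathrm{LVI}(QK)$, and let $L$ be the span of its face. By regularity, the graph of the normal cone mapping agrees with $L\times L^\perp$ near $(x,-Ax-q)$. Thus, for $d/t$ near $x$, the problem reduces to $d\in L$ and $P_LG(d,t)=0$. The implicit function theorem gives exactly one solution, and it has the form $d=tx+o(t)$. ∎

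## 3. The phase transition

In this section $0<\eta<1$. Unless stated otherwise, positive constants $c$ and $C$ depend only on $\eta$ and may change from line to line. By enlarging $C$, we may always assume that $n$ is large.

### A Subspace Version of the Problem

We begin with a determinant inequality. Put $\kappa(s)=2(s\coth s-1)$. This function is even, is positive and increasing for $s>0$, and tends to infinity.

**Lemma 3.1.** Let $T$ be a real square matrix, and let $m_1\ne m_2$ be positive. Put $s=\log(m_1/m_2)$ and $m_0=2m_1m_2\,s/\sinh s$. Let $H$ be the symmetric matrix with

$$u^\top Hu=m_1^2|Tu|^2+m_2^2|u-Tu|^2+m_0(Tu)^\top(u-Tu).$$

Then $H$ is positive definite, and

$$\log\det H\ge\operatorname{tr}T\,\log m_1^2+\operatorname{tr}(I-T)\log m_2^2+\kappa(s)\operatorname{tr}(T-T^\top T).$$

**Proof.** Positive definiteness follows from $0<m_0<2m_1m_2$. By scaling, we may take $m_1^2=e^s$ and $m_2^2=e^{-s}$. For real $\lambda$ put

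$$\varphi(\lambda)=e^s\lambda^2+e^{-s}(1-\lambda)^2+m_0\lambda(1-\lambda),\qquad\psi(\lambda)=s(2\lambda-1)+\kappa(s)\lambda(1-\lambda).$$

Substitution shows that $f=\log\varphi-\psi$ and $f'$ both vanish at $0$ and at $1$. By Rolle's theorem, $f'$ has a third zero in $(0,1)$. Since $\varphi f'$ is a cubic with positive leading coefficient, the successive signs of $f'$ are $-,+,-,+$. Hence $\log\varphi\ge\psi$ on $\mathbb R$.

Write $\varphi(\lambda)=\alpha(\lambda-\lambda_0)^2+\alpha'$. Then $H=\alpha(T-\lambda_0I)^\top(T-\lambda_0I)+\alpha'I$. Let $\sigma_i$ be the singular values of $T-\lambda_0I$, and let $\pm$ be the sign of $\psi'(\lambda_0)$. Using $|\operatorname{tr}(T-\lambda_0I)|\le\sum\sigma_i$, we obtain

$$\begin{aligned}\log\det H&=\sum_i\log\varphi(\lambda_0\pm\sigma_i)\ge\sum_i\psi(\lambda_0\pm\sigma_i)\\&\ge n\psi(\lambda_0)+\psi'(\lambda_0)\operatorname{tr}(T-\lambda_0I)-\kappa(s)\|T-\lambda_0I\|_F^2 .\end{aligned}$$

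The last expression equals $s\operatorname{tr}(2T-I)+\kappa(s)\operatorname{tr}(T-T^\top T)$. ∎

Consider the convex set of matrices

$$\mathcal T(\eta)=\{T:\ \|T\|\le1/\eta,\ \ \tau(T-T^\top T)\ge\eta\}.$$

If $T\in\mathcal T(\eta)$, $p=\tau(T)$ and $B=T-pI$, then

$$\tau(B^\top B)\le p(1-p)-\eta.\tag{3.1}$$

In particular, $\eta\le p\le1-\eta$ and $pI\in\mathcal T(\eta)$.

**Lemma 3.2.** There is a $\theta=\theta(\eta)>0$ with the following property. Let $T_0,T_1\in\mathcal T(\eta)$ satisfy $|\tau(T_i)-k/n|\le\theta$, and let $L$ be a uniform subspace of dimension $k$. With probability at least $1-Ce^{-cn}$, the matrix $T-P_L^\perp$ is nonsingular for every $T$ on the segment from $T_0$ to $T_1$.

**Proof.** It suffices to find $h=h(\eta)>0$ such that, for each $T\in\mathcal T(\eta)$ with $\operatorname{tr}T=k$,

$$\mathbb P\big(\sigma_{\min}(T-P_L^\perp)\le h^2\big)\le Ce^{-cn}.\tag{3.2}$$

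Indeed, take $h=h(\eta/2)$ and $\theta=\min(h^2/3,\eta/4)$. Choose an $h^2/3$-net of the segment, of bounded size. Shift each net point by a multiple of $I$ to make its trace $k$, and apply (3.2) in $\mathcal T(\eta/2)$.

To prove (3.2), put

$$p=k/n,\qquad B=T-pI,\qquad M=T-P_L^\perp,\qquad\Delta=p^k(1-p)^{n-k}.$$

Let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. We compare two estimates for the volume of

$$\mathcal W=\{w:\ 1\le|w|\le3,\ |Mw|\le h\}.$$

*Step 1. There is a $c_1=c_1(\eta)>0$ such that, for all sufficiently small $h$,*

$$\mathbb E\operatorname{vol}\mathcal W\le Cn^2\omega_nh^{n-2}\Delta^{-1}e^{-c_1n}.\tag{3.3}$$

Let $u$ be a uniform unit vector independent of $L$. In polar coordinates,

$$\mathbb E\operatorname{vol}\mathcal W=n\omega_n\int_1^3R^{n-1}\,\mathbb P(|Mu|\le h/R)\,dR.$$

So it is enough to show, for all sufficiently small $h$, that

$$\mathbb P(|Mu|\le h)\le Cn\,h^{n-2}\Delta^{-1}e^{-c_1n}.\tag{3.4}$$

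We have $P_L^\perp u=\beta u+\rho\zeta$, where $\rho=\sqrt{\beta(1-\beta)}$. Here $\beta$ has the beta law with parameters $(n-k)/2$ and $k/2$, the vector $\zeta$ is a uniform unit vector in $u^\perp$, and $\beta$ is independent of $(u,\zeta)$. Put $b_1=\sqrt\beta+h$ and $b_2=\sqrt{1-\beta}+h$.

Suppose that $y=Mu$ has $|y|\le h$. Then $Tu=P_L^\perp u+y$ and $u-Tu=P_Lu-y$. The inner product of these vectors is $y^\top(P_Lu-P_L^\perp u)-|y|^2\le h$. Hence $u$ belongs to

$$U_\beta=\{u:\ |Tu|\le b_1,\ \ |u-Tu|\le b_2,\ \ (Tu)^\top(u-Tu)\le h\}.$$

The part of a sphere inside a ball of radius $h$ has area at most that of the sphere of radius $h$, since surface area is monotone on convex bodies. Given $u$ and $\beta$, the probability that $|Mu|\le h$ is therefore at most $(h/\max(\rho,h))^{n-2}$. Put

$$\Lambda=1+\frac{3h}{\max(\rho,h)}\le4,\qquad m_1=\frac{\sqrt p}{b_1},\qquad m_2=\frac{\sqrt{1-p}}{b_2}.$$

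Then $\max(\rho,h)\le b_1b_2\le\Lambda\max(\rho,h)$. By Stirling's formula, the density of $\beta$ is at most $Cn\Delta^{-1/2}b_1^{n-k-2}b_2^{k-2}$. Multiplying these bounds and integrating over $\beta$ gives

$$\mathbb P(|Mu|\le h)\le Cn\,h^{n-2}\Delta^{-1}\sup_\beta J(\beta),\qquad J(\beta)=\Lambda^nm_1^km_2^{n-k}\,\mathbb P(u\in U_\beta).$$

It remains to show that $J$ is exponentially small.

The mean of $(Tu)^\top(u-Tu)$ is at least $\eta$. By (F1), $\mathbb P(u\in U_\beta)\le Ce^{-c_0n}$ whenever $h\le\eta/2$, with $c_0=c_0(\eta)$. The numbers $\Lambda,m_1,m_2$ tend to $1$ as $\beta\to p$ and $h\to0$. So there is a $d_0=d_0(\eta)>0$ such that $J(\beta)\le Ce^{-c_0n/2}$ for $|\beta-p|\le d_0$ and small $h$.

Suppose now that $|\beta-p|>d_0$. For small $h$, the number $s=\log(m_1/m_2)$ satisfies $|s|\ge s_0(\eta)>0$. Let $H$ be the matrix of Lemma 3.1. On $U_\beta$,

$$u^\top Hu\le1+2m_1m_2h\le1+\frac h{b_1b_2}\le\Lambda.$$

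The sector of the unit ball over $U_\beta$ thus lies in the ellipsoid $\{w:w^\top Hw\le\Lambda\}$. Comparing volumes gives $\mathbb P(u\in U_\beta)\le\Lambda^{n/2}(\det H)^{-1/2}$. By Lemma 3.1,

$$J(\beta)\le\Lambda^{3n/2}e^{-\kappa(s)\eta n/2}.$$

If $\rho\ge\sqrt h$, then $\Lambda\le1+3\sqrt h$ and $\kappa(s)\ge\kappa(s_0)$. If $\rho<\sqrt h$, then $\Lambda\le4$, while $|s|$ tends to infinity uniformly as $h\to0$. In both cases $J(\beta)\le e^{-\kappa(s_0)\eta n/4}$ for small $h$. This proves (3.4).

*Step 2. For each $\gamma>0$ there is an $h_0>0$ such that, with probability at least $1-Ce^{-cn}$,*

$$|\det(M+E)|\le\Delta e^{\gamma n}\quad\text{for all }E\text{ with }\|E\|\le h_0.\tag{3.5}$$

The constants in this step depend on $\gamma$ as well as $\eta$. Put

$$W=(pI-P_L^\perp)^{-1}=\frac{P_L}p-\frac{P_L^\perp}{1-p},\qquad Z=(B+E)W.$$

Then $\tau(W)=0$, $\tau(W^2)=1/(p(1-p))$, and $|\det(M+E)|=\Delta\,|\det(I+Z)|$.

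For complex $z$ and an integer $m\ge2$,

$$\log|1+z|+\operatorname{Re}\sum_{j=1}^{m-1}\frac{(-z)^j}j\le m|z|^m.$$

For $|z|\le1$ this follows from the usual estimate for Weierstrass elementary factors. For $|z|>1$, each of the $m$ terms on the left is at most $|z|^m$. We sum over the eigenvalues of $Z$, with $m=2\ell$, and apply Schur's inequality to $Z^\ell$. The result is

$$\frac1n\log|\det(I+Z)|\le\sum_{j=1}^{2\ell-1}|\tau(Z^j)|+\frac{2\ell}n\|Z^\ell\|_F^2.\tag{3.6}$$

By (3.1), $\tau(B^\top B)\tau(W^2)\le1-4\eta$. Choose $\ell$ with $2\ell(1-4\eta)^\ell\le\gamma/4$. When $E=0$, each term on the right of (3.6) is a Lipschitz function, with bounded constant, of the element of $SO(n)$ that generates $L$. By (F3) and (F1), their sum is at most $\gamma/2$ with the required probability. The sum is also Lipschitz in $E$ for $\|E\|\le1$, with bounded constant in the operator norm. This proves (3.5).

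*Step 3.* Take $\gamma=c_1/3$. Take $h\le h_0$ small enough for Step 1 and for $1-2h\ge e^{-c_1/3}$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $M$. Suppose that (3.5) holds and that $\sigma_n\le h^2$. Let $w_0$ be a right singular unit vector for $\sigma_n$. Then $\mathcal W$ contains every point $tw_0+y$ with

$$1\le t\le2,\qquad y\perp w_0,\qquad|My|^2+h^2|y|^2\le h^2(1-2h)^2.$$

Consequently

$$\operatorname{vol}\mathcal W\ge\omega_{n-1}h^n(1-2h)^n\prod_{i=1}^n(\sigma_i^2+h^2)^{-1/2}.$$

By the singular value decomposition, $\prod(\sigma_i^2+h^2)^{1/2}=|\det(M+E)|$ for some $E$ with $\|E\|\le h$. Hence $\operatorname{vol}\mathcal W\ge\omega_{n-1}h^n\Delta^{-1}e^{-2c_1n/3}$. Since $\omega_n\le2\omega_{n-1}$, Markov's inequality and (3.3) bound the probability of this event by $Cn^2h^{-2}e^{-c_1n/3}$. Together with Step 2, this proves (3.2). ∎

### Polyhedral Cones

**Theorem 3.1.** For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $K$ be a polyhedral cone. Suppose that for some $a>0$ the matrix $A+aI$ is nonsingular and $T=A(A+aI)^{-1}$ satisfies

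$$\|T\|\le1/\eta,\qquad\|T\|_F^2\le\operatorname{tr}T-\eta n,\qquad|\operatorname{tr}T-\delta(K)|\le cn.$$

Put $r=(A+aI)^{-1}q$, and fix a unit vector $b$. With probability at least $1-Ce^{-cn}$, the problem $\mathrm{LVI}(QK)$ has exactly one solution $x$, and

$$|b^\top(x+r)|\le\eta|r|.\tag{3.7}$$

**Proof.** *Existence.* For a matrix $X$, define the positively homogeneous map

$$\Phi_X(y)=X\,\Pi_{QK}\,y+(I-X)\,\Pi_{QK^\circ}\,y.$$

Multiplication by $A+aI$ turns $\Phi_T(y)=-r$ into $A\Pi_{QK}y+q=-a\Pi_{QK^\circ}y$. Any such $y$ therefore gives the solution $x=\Pi_{QK}y$. In the same way, $\Phi_T$ vanishes only at the origin when $Q$ is regular. It then has a Brouwer degree, and it is surjective if that degree is nonzero.

Put $p=\tau(T)$ and $B=T-pI$. The map $\Phi_{pI}$ has degree one, as we see by moving $p$ to $1/2$. We connect it to a small perturbation of $\Phi_T$ through the matrices

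$$T_s=pI+s(B+S),\qquad0\le s\le1,$$

where $S$ is symmetric. For $s>0$, the kernel of $T_s-P_L^\perp$ is the eigenspace of

$$Y=(P_L^\perp-pI)^{-1}(B+S)$$

for the eigenvalue $1/s$. For $s=0$ the kernel is trivial.

We choose $S$ so that, for almost every $L$ of every dimension, $Y$ has simple eigenvalues and, if $0<\dim L<n$, has no eigenvector in $L$ or $L^\perp$. Almost every symmetric $S$ will do. To see this, fix $L$ and an orthonormal basis adapted to it. The property that $Y$ has simple eigenvalues and no eigenvector with a zero coordinate is the nonvanishing of a polynomial in $Y$, and it is invariant under scaling. It holds for $(P_L^\perp-pI)^{-1}S_0$ when $S_0$ is a generic diagonal matrix plus a small multiple of the all-ones matrix. It therefore holds for $Y$ when $S$ is a large multiple of $S_0$, and hence for almost every $S$. Fubini's theorem completes the argument.

Let $\mathcal B_S$ be the event that $\Phi_{T_s}(y)=0$ for some $y\ne0$ and some $s\in[0,1]$. On this event, let $\Pi_{QK}y$ lie in $Q\operatorname{ri}\mathcal F$. Put $L=Q\operatorname{span}\mathcal F$ and $w=\Pi_{QK}y-\Pi_{QK^\circ}y$. Then $w\ne0$ and

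$$(T_s-P_L^\perp)w=0,\qquad Q^\top P_Lw\in\operatorname{ri}\mathcal F,\qquad-Q^\top P_L^\perp w\in N_{\mathcal F}.$$

Given $L$, at most $2n$ unit vectors $w$ satisfy the first equation for some $s$. For each of them, the other two conditions have conditional probability $\mathbb P(\Pi_Kg\in\operatorname{ri}\mathcal F)$, exactly as in (2.2). Summing over the faces gives

$$\mathbb P(\mathcal B_S)\le2n\,\mathbb P\big(T_s-P_L^\perp\text{ is singular for some }s\in[0,1]\big),$$

where $L$ is now a uniform subspace of dimension $V$. For small $S$, both ends of the segment lie in $\mathcal T(\eta/2)$. If the constant $c$ in the hypothesis is small enough, (F2) and Lemma 3.2 yield

$$\mathbb P(\mathcal B_S)\le Ce^{-cn}.\tag{3.8}$$

Outside $\mathcal B_S$, the map $\Phi_{T+S}$ has degree one. For each regular $Q$, the maps $\Phi_{T+S}$ and $\Phi_T$ have the same degree once $S$ is small. Letting $S\to0$ along admissible matrices and using Fatou's lemma, we obtain $\mathbb P(N=0)\le Ce^{-cn}$.

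*Uniqueness.* Corollary 2.1 now gives $\mathbb P(N\ge2)\le Ce^{-cn}$.

*The estimate (3.7).* By (2.1), the expected number of solutions that violate (3.7) equals the probability that $x_L$ violates it. Put $w=x_L-\nu_L/a$. Then $x_L=(I-T)w-r$ and $P_L^\perp w=w-x_L$. Hence

$$x_L+r=(I-T)w,\qquad(T-P_L^\perp)w=-r.$$

Put $\hat r=r/|r|$ and $\tilde b=(I-T)^\top b$. Consider the segment of matrices $T+t\hat r\tilde b^\top$ with $|t|\le1/\eta$. For large $n$ it lies in $\mathcal T(\eta')$, where $\eta'$ depends only on $\eta$, and its traces differ from $\operatorname{tr}T$ by at most $C$. We decrease $c$ again and apply (F2) and Lemma 3.2. With probability at least $1-Ce^{-cn}$, all the matrices $T-P_L^\perp+t\hat r\tilde b^\top$ are nonsingular. By the formula for the determinant of a rank-one update,

$$1+t\,\tilde b^\top(T-P_L^\perp)^{-1}\hat r\ne0\qquad\text{for all }|t|\le1/\eta.$$

Thus $|\tilde b^\top(T-P_L^\perp)^{-1}\hat r|<\eta$, which gives (3.7) for $x_L$. ∎

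The next theorem gives the other side of the transition. It needs no bound on $A$ or on its resolvent. Some condition like the one on $v(K)$ is necessary, because $N=1$ almost surely when $K$ is a subspace.

**Theorem 3.2.** For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $K$ be a polyhedral cone with $|v(K)|^2\ge\eta n$. Suppose that no number $a>0$ and matrix $T$ satisfy

$$\operatorname{rank}\big(T(A+aI)-A\big)\le\eta n,\qquad|\operatorname{tr}T-\delta(K)|\le\eta n,\qquad\|T\|_F^2\le\delta(K)+\eta n.\tag{3.9}$$

Then, with probability at least $1-Ce^{-cn}$, the problem $\mathrm{LVI}(QK)$ has no solution.

**Proof.** Put $p=\delta(K)/n$, $v=v(K)$ and $\hat v=v/|v|$. Since $\mathbb E\,\Pi_{K^\circ}g=-v$, Jensen's inequality gives $\eta\le p\le1-\eta$. We construct a small family of quadratic forms that distinguishes $Q^*\hat v$ from $Q\hat v$.

*Step 1. The family.* Put $M=3/\eta$, and let $h>0$ be small in terms of $\eta$. For $a>0$ define

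$$\Gamma_a=\{(w,z)\in\mathbb R^{2n}:\ az=A(w-z)+tq\text{ for some }t\in\mathbb R\}.$$

This subspace is the image of the injective map $(x,t)\mapsto(ax+Ax+tq,\ Ax+tq)$. Each entry of its orthogonal projector is thus a rational function of $a$, of degree at most $2n+2$, with values in $[-1,1]$. The total variation of such a function is at most $4n+4$. The curve of projectors therefore has length at most $32n^3$.

It follows that there is a set $\mathcal A$ of at most $Cn^3$ positive numbers whose projectors approximate all the others within $h/2$ in norm. By continuity, we may assume that $A+aI$ is nonsingular for $a\in\mathcal A$.

For $a\in\mathcal A$, put $T(a)=A(A+aI)^{-1}$ and $r=(A+aI)^{-1}q$. On $\Gamma_a$ we have $z=T(a)w+tr$. Let $E_0$ be the projector onto $r^\perp$, and let $E_0T(a)=\sum\sigma_ie_if_i^\top$ be a singular value decomposition with all $\sigma_i>0$. Let $E$ project onto the orthogonal complement of $r$ and of those $e_i$ with $\sigma_i>M$. Define

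$$T'=ET(a)=\sum_{\sigma_i\le M}\sigma_ie_if_i^\top,\qquad T''=\sum_i\min(\sigma_i,M)\,e_if_i^\top.$$

Let $\mathcal H$ consist of the matrices $T'$, $T''^\top T''$ and $I-E$, for all $a\in\mathcal A$. Each has norm at most $M^2$.

*Step 2. If $(w,z)\in\Gamma_a$ for some $a>0$, with $|w|=1$ and $|z|^2=w^\top z=p$, then*

$$|w^\top Hw-\tau(H)|>h\quad\text{for some }H\in\mathcal H.\tag{3.10}$$

Suppose not. Choose a member of $\mathcal A$ whose subspace contains a point $(w',z')$ within distance $h$ of $(w,z)$, and use the matrices attached to that member. We have

$$|T''w'|\le|E_0z'|\le|z'|,$$

so $|T''w|\le\sqrt p+(M+1)h$. For small $h$, the failure of (3.10) gives

$$\tau(T'^\top T')\le\tau(T''^\top T'')\le p+\eta\le1.$$

Hence at most $n/M^2$ of the $\sigma_i$ exceed $M$, and $\operatorname{rank}(I-E)\le n/M^2+1\le\eta n$. Using the failure of (3.10) again,

$$|(I-E)w|^2\le M^{-2}+n^{-1}+h\le\eta^2/4.$$

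Finally, $T'w'=Ez'$, so $|w^\top T'w-w^\top Ez|\le(M+1)h$. Also $|w^\top Ez-p|\le|(I-E)w|\le\eta/2$. Therefore

$$|\tau(T')-p|\le\eta/2+(M+2)h\le\eta.$$

For the chosen member $a$ of $\mathcal A$ we have $T'(A+aI)-A=(E-I)A$. So $T'$ satisfies (3.9), which is a contradiction.

*Step 3. Comparison of the two rotations.* Write $H_0=H-\tau(H)I$. Let $\mathcal G$ be the set of rotations $Q$ with

$$|(Q\hat v)^\top H_0(Q\hat v)|\le\eta h\quad\text{for all }H\in\mathcal H.$$

By (F1), $\mathbb P(Q\notin\mathcal G)\le Ce^{-cn}$. By (2.1),

$$\mathbb P(N\ge1,\ Q\in\mathcal G)\le\mathbb E[N\mathbf 1_{\mathcal G}(Q)]=\mathbb P(Q^*\in\mathcal G).$$

It remains to bound the last probability. Below, $\approx$ means that the difference is less than any prescribed positive constant depending on $\eta$, outside an event of probability $Ce^{-cn}$.

By (F2), $V/n\approx p$. Let $\hat x$ and $\hat\nu$ be the unit vectors along $x_L$ and $\nu_L$. Definition 2.2 gives

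$$Q^*\hat v=\alpha_1\hat x+\alpha_2\hat\nu+\rho_1\xi_1+\rho_2\xi_2,\qquad\alpha_1=\frac{\hat v^\top\Pi_Kg}{|\Pi_Kg|},\quad\alpha_2=\frac{\hat v^\top\Pi_{K^\circ}g}{|\Pi_{K^\circ}g|}.$$

The numbers $\rho_1,\rho_2\in[0,1]$ depend only on $g$. Given $g$ and $L$, the vectors $\xi_1$ and $\xi_2$ are independent uniform unit vectors in $L\cap\hat x^\perp$ and $L^\perp\cap\hat\nu^\perp$.

For each $H\in\mathcal H$, fact (F1) on $SO(n)$ gives $\tau(P_LH_0)\approx0$ and $\tau(P_L^\perp H_0)\approx0$. Applying (F1) to $\xi_1$ and $\xi_2$, we find that every term of $(Q^*\hat v)^\top H_0(Q^*\hat v)$ that contains one of them is $\approx0$. Applying (F1) to the numerators and denominators of $\alpha_1$ and $\alpha_2$ gives

$$\alpha_1\approx\frac{|v|}{\sqrt{pn}},\qquad\alpha_2\approx-\frac{|v|}{\sqrt{(1-p)n}}.$$

Put $w=\sqrt{1-p}\,\hat x-\sqrt p\,\hat\nu$. Since $\mathcal H$ has polynomial size, we conclude that, simultaneously for all $H\in\mathcal H$,

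$$(Q^*\hat v)^\top H_0(Q^*\hat v)\approx\frac{|v|^2}{np(1-p)}\,w^\top H_0w.\tag{3.11}$$

The coefficient on the right is at least $4\eta$.

Now put $z=-\sqrt p\,\hat\nu$. Then $|w|=1$ and $|z|^2=w^\top z=p$. Moreover $(w,z)\in\Gamma_a$, with $t=\sqrt{1-p}/|x_L|$ and $a=t|\nu_L|/\sqrt p>0$. By (3.10), the right side of (3.11) exceeds $4\eta h$ in absolute value for some $H$. Thus $\mathbb P(Q^*\in\mathcal G)\le Ce^{-cn}$. ∎

Combining these theorems with Proposition 2.1 gives the consequence for sensitivity analysis.

**Corollary 3.1.** Under the hypotheses of either theorem, there is a set of rotations $Q$ of measure at least $1-Ce^{-cn}$ with the following property. Consider any problem $\mathrm{VI}(\varepsilon)$ with a fixed polyhedral feasible set, continuously differentiable $F$, first-order data $A$ and $q$, and critical cone $QK$.

(i) Under Theorem 3.1, $\mathrm{VI}(\varepsilon^*+t\varepsilon_0)$ has exactly one solution near $x^*$ for small $t>0$. This solution has a right derivative at $t=0$, and the derivative satisfies (3.7).

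(ii) Under Theorem 3.2, it has no solution near $x^*$ for small $t>0$.

### General Cones

**Theorem 3.3.** Theorems 3.1 and 3.2 hold, with other constants depending only on $\eta$, for every closed convex cone $K$ and Lebesgue almost every $q$.

**Proof.** Choose increasing polyhedral cones $K_j\subseteq K$ whose union is dense in $K$. Then $\Pi_{K_j}\to\Pi_K$ uniformly on bounded sets, so $\delta(K_j)\to\delta(K)$ and $v(K_j)\to v(K)$. After adjusting the constants, the relevant theorem applies to $K_j$ for all large $j$.

The solutions of $\mathrm{LVI}(QK)$ correspond one to one, through $x=\Pi_{QK}y$, to the solutions of

$$A\Pi_{QK}y+y-\Pi_{QK}y=-q.$$

The left side is Lipschitz in $y$. By Rademacher's theorem and the area formula, for almost every $q$ it is differentiable, with nonsingular derivative, at every solution. By Fubini's theorem, for almost every $q$ this holds for almost every $Q$. Fix such a $q$.

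Each solution is then isolated and has local degree $\pm1$. It is therefore a limit of solutions for the cones $K_j$. By Fatou's lemma, the upper bounds on the probabilities of $N\ge1$, of $N\ge2$, and of a violation of (3.7) all pass from $K_j$ to $K$.

It remains to prove existence under the hypotheses of Theorem 3.1. Let $\pi(R)$ be the maximum over $k$ of $\mathbb P(|x_L|>R)$, for $L$ uniform of dimension $k$. Then $\pi(R)\to0$ as $R\to\infty$. By (2.1) and Theorem 3.1, $\mathrm{LVI}(QK_j)$ has a solution of norm at most $R$ with probability at least $1-Ce^{-cn}-\pi(R)$. With at least this probability the same is true for infinitely many $j$, and a limit point of those solutions solves $\mathrm{LVI}(QK)$. Now let $R\to\infty$. ∎

## 4. Relations to the Spectrum and to Optimization Problems

For normal Jacobians, which include the Hessians of optimization problems, the two sides of the transition can be read from the spectrum. Let $A_n$ be real normal matrices whose eigenvalues lie in a fixed compact set $\Sigma\subset\mathbb C$. Suppose that their empirical eigenvalue distributions converge to a measure $\mu$ with $\mu(\{0\})=0$. For $a>0$ put

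$$s(a)=\int\Big|\frac\lambda{\lambda+a}\Big|^2d\mu(\lambda),\qquad t(a)=\int\frac\lambda{\lambda+a}\,d\mu(\lambda).$$

The second integral is defined, and is real, whenever the first is finite.

**Theorem 4.1.** Let $(A_n,q_n)$ satisfy Assumption 2.1, with $A_n$ as above. Let $K_n$ be polyhedral cones with $\delta(K_n)/n\to p\in(0,1)$.

(i) If $s(a)<t(a)=p$ for some $a>0$ with $-a\notin\Sigma$, then $\mathbb P(N=1)\to1$.

(ii) If no $a>0$ satisfies $s(a)\le t(a)=p$, and $\liminf|v(K_n)|^2/n>0$, then $\mathbb P(N=0)\to1$.

**Proof.** Part (i) follows directly from Theorem 3.1.

For (ii), suppose that there is no $\eta$ for which Theorem 3.2 applies for all large $n$. Then, along a subsequence, there are $a_n$ and $T_n$ that satisfy (3.9) with $\eta_n\to0$. We may assume that $a_n\to a\in[0,\infty]$.

Choose an orthogonal projector $Z_n$, of corank at most $\eta_nn$, with $Z_nT_n(A_n+a_nI)=Z_nA_n$. Replace $T_n$ by $Z_nT_n$. This does not increase the Frobenius norm, and by the Cauchy–Schwarz inequality it changes $\tau(T_n)$ by $o(1)$. If $a=\infty$, then $\|T_n\|\to0$, which contradicts $p>0$. So $a$ is finite.

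Take $\gamma>0$ with $\mu(|\lambda+a|=\gamma)=0$. Let $E_n$ be the spectral projector of $A_n$ for the set $|\lambda+a|>\gamma$. On its range, $T_n$ equals $Z_nA_n(A_n+a_nI)^{-1}$, and the inverse there is uniformly bounded. Hence

$$\tau(T_nE_n)\to\int_{|\lambda+a|>\gamma}\frac\lambda{\lambda+a}\,d\mu,\qquad\int_{|\lambda+a|>\gamma}\Big|\frac\lambda{\lambda+a}\Big|^2d\mu\le p.$$

The measure $\mu$ has no atom at $-a$. For $a=0$ this is assumed. For $a>\gamma$, the inequality $\|Z_nA_n(I-E_n)\|_F\le(\gamma+o(1))\|T_n\|_F$ gives $(a-\gamma)^2\mu(|\lambda+a|\le\gamma)\le\gamma^2p$.

By the Cauchy–Schwarz inequality, $\limsup_n|\tau(T_n(I-E_n))|$ therefore tends to zero with $\gamma$. Letting $\gamma\to0$, we find $p=1$ if $a=0$, and $s(a)\le t(a)=p$ if $a>0$. Both are excluded. ∎

When $A$ is symmetric, the solutions of $\mathrm{LVI}(QK)$ are the stationary points of the quadratic program

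$$\mathrm{QP}:\quad\text{minimize }\tfrac12x^\top Ax+q^\top x\quad\text{subject to }x\in QK.$$

The next result identifies a range in which the weak second order condition holds, even though QP may be nonconvex.

**Theorem 4.2.** Assume the hypotheses of Theorem 3.1, with $A$ symmetric and $A+aI$ positive definite. With probability at least $1-Ce^{-cn}$, the matrix $A$ is positive definite on $QK$, and the only stationary point of QP is its global minimizer.

**Proof.** We use the matrices $T_s$ from the proof of Theorem 3.1. Since $I-T=a(A+aI)^{-1}$ is positive definite, so is $I-T_s$ for all $s\in[0,1]$ when $S$ is small. The symmetric matrices $A_s=aT_s(I-T_s)^{-1}$ depend continuously on $s$, and $A_0$ is a positive multiple of $I$.

Suppose that the minimum of $x^\top A_sx$ over unit vectors in $QK$ is zero for some $s$. A minimizer $x$ then has $-A_sx\in QK^\circ$ and $x\perp A_sx$. So $y=x-A_sx/a$ is a nonzero root of $\Phi_{T_s}$. By (3.8), $A_1$ is therefore positive definite on $QK$ with the stated probability.

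Letting $S\to0$, we find that $x^\top Ax\ge0$ on $QK$ with at least the same probability. Equality at some $x\ne0$ would give a solution of the homogeneous problem, which is impossible for regular $Q$. Hence QP is coercive and has a minimizer. By Theorem 3.1, it has no other stationary point. ∎

We close with two examples. In the symmetric case we use the identity $t(a)-s(a)=-a\,t'(a)$, valid for $-a\notin\Sigma$.

**Example 4.1.** Let $A_n$ be diagonal, with nine tenths of its entries equal to $1$ and the rest equal to $-1$. Then

$$t(a)=\frac{0.9}{1+a}+\frac{0.1}{1-a}.$$

We have $s(a)\le t(a)$ exactly when $a\le1/2$ or $a\ge2$, with strict inequality away from these two endpoints. On the first range $t$ decreases from $1$ to $0.8$, and on the second from $0.2$ to $0$.

Let $K_n$ be polyhedral cones with nonempty interior, with $\delta(K_n)/n\to p$ and $\liminf|v(K_n)|^2/n>0$. The strong second order condition fails for all of them. With probability tending to one, the following statements hold.

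- If $0<p<0.2$, the weak condition holds and there is exactly one response.
- If $0.2<p<0.8$, there is no response.
- If $0.8<p<1$, there is again exactly one response.

So the set of statistical dimensions that give a unique response need not be an interval.

**Example 4.2.** Let $K_n$ be the orthant, so that $p=1/2$. Let $A_n=I+\sigma U_n$, where $U_n$ is the cyclic shift and $1<\sigma<2$. We take $\sigma$ rational, so that both $A_n$ and its symmetric part satisfy Assumption 2.1. The strong condition fails for large $n$.

The measure $\mu$ is uniform on the circle $|\lambda-1|=\sigma$. We find $t(a)=1$ for $1+a<\sigma$, $s(a)=\infty$ for $1+a=\sigma$, and $t(a)=1/(1+a)$ for $1+a>\sigma$. Thus $t(a)=1/2$ only at $a=1$, where $s(1)=1/(4-\sigma^2)$. By Theorem 4.1, with probability tending to one there is exactly one response if $\sigma<\sqrt2$, and none if $\sigma>\sqrt2$.

The weak condition depends only on the symmetric part of $A_n$. For that matrix, $s(a)=\infty$ when $1+a\le\sigma$, and otherwise

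$$t(a)=1-\frac a{\sqrt{(1+a)^2-\sigma^2}}.$$

Here $t(a)-s(a)$ has the sign of $1+a-\sigma^2$. On the range $1+a\ge\sigma^2$, the function $t$ decreases from $1-\sqrt{1-\sigma^{-2}}$ to $0$. If $\sigma<2/\sqrt3$, Theorem 4.2 shows that the weak condition holds with probability tending to one. If $\sigma>2/\sqrt3$, Theorem 4.1(ii) and Corollary 2.1 show that it fails with probability tending to one.

In this example the strong condition is lost at $\sigma=1$, the weak condition at $\sigma=2/\sqrt3$, and the directional derivative only at $\sigma=\sqrt2$.
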